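# How Sparse Can a Graph for Adaptive Beam Search Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive beam search (ABS) explores a graph until every unexpanded candidate is at least $1+\gamma$ times as far from the query as the current $k$-th best point. Its known dimension-free guarantees assume a navigable graph, which can need $\Omega(n^{3/2})$ edges, or an $\alpha$-reachable graph, which can need all $n(n-1)$. We determine how many edges the guarantee itself needs. For every $\gamma\ge0$ and every approximation factor $C\ge1$, the worst-case answer in general metrics is $\Theta(n^{1+1/m})$, where
$$m=\Bigl\lfloor \tfrac{\gamma C}{C+1}\Bigr\rfloor+\Bigl\lfloor \tfrac{\gamma C-2}{C+1}\Bigr\rfloor+2 .$$
The lower bound is unconditional. For $m\ge3$, the optimal maximum out-degree is $n^{1/m}$ up to a factor $O(\log n)$. In particular, at $\gamma=2$, exact search needs $\Theta(n^{4/3})$ edges and out-degree $\widetilde\Theta(n^{1/3})$. In Euclidean space of unrestricted dimension we find a sharp threshold. The complete graph can be necessary if $(1+\gamma)^2\le 1+\sqrt2/C+1/C^2$, and $n^{2-\Omega(1)}$ edges suffice otherwise.

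## 1 Introduction

A graph index answers a nearest neighbor query by exploring a directed graph on the data points. Guarantees for such an index usually assume a structural property of the graph. Indyk and Xu [1] proved that greedy search on an $\alpha$-reachable graph has approximation factor $\frac{\alpha+1}{\alpha-1}$. Gollapudi et al. [2] extended this to beam search and sharpened it under $\ell_2$. Al-Jazzazi et al. [3] introduced ABS and proved the factor $2/\gamma$ on navigable graphs for $0<\gamma\le2$. Agrawal and Shiragur [4] joined these results, obtaining the tight factor
$$C=\frac{\alpha+1}{\alpha(\gamma+1)-1}\tag{1}$$
on $\alpha$-reachable graphs, and a better one on sorted $\alpha$-reachable graphs under $\ell_2$.

By (1), accuracy can come from a denser graph, through $\alpha$, or from a longer search, through $\gamma$. However, $\alpha$ does not measure size. For every $\alpha>1$, some datasets have no $\alpha$-reachable graph other than the complete graph [3]. Navigable graphs have worst-case size $\Theta(n^{3/2})$ [5, 6, 7], and they can need a node of out-degree $n-1$. These costs belong to particular sufficient conditions. We ask about the cost of the guarantee itself.

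> **Q1.** How many edges does a graph need for ABS with parameter $\gamma$ to be $C$-approximate? How small can its maximum out-degree be?

> **Q2.** Under the $\ell_2$ metric, which pairs $(\gamma,C)$ can be achieved with subquadratically many edges?

**Our results.** Call a graph *$(\gamma,C)$-searchable* if ABS has the guarantee proved in [4]. That is, for every start node, every $k$ and every query without ties, each returned point is within a factor $C$ of the true neighbor of the same rank. Put
$$i=\Bigl\lfloor\frac{\gamma C}{C+1}\Bigr\rfloor,\qquad j=\Bigl\lfloor\frac{\gamma C+C-1}{C+1}\Bigr\rfloor,\qquad m=i+j+1 .\tag{2}$$
Then $j\in\{i,i+1\}$. Throughout, $\gamma\ge0$ and $C\ge1$ are fixed, and implied constants may depend on them. Two theorems answer the first question.

**Theorem 1.1.** *Every set of $n$ points in a metric space has a $(\gamma,C)$-searchable graph with $O(n^{1+1/m})$ edges. For every large $n$, there is a dataset on which every such graph has $\Omega(n^{1+1/m})$ edges, and is complete if $m=1$.*

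**Theorem 1.2.**

*(a) If $m\ge3$, every set of $n$ points in a metric space has a $(\gamma,C)$-searchable graph of maximum out-degree $O(n^{1/m}\log n)$.*

*(b) If $m\le 2$, out-degree $n-1$ can be necessary.*

*(c) If $m$ is odd, out-degree $\Omega(n^{1/m})$ can be necessary even when the guarantee is required only for one constant $k$ and for one start node chosen together with the graph.*

The first five regimes are as follows.

| Range of $\gamma$ | $m$ | Edges | Maximum out-degree |
|---|---|---|---|
| $\gamma<2/C$ | 1 | $n(n-1)$ | $n-1$ |
| $2/C\le\gamma<1+1/C$ | 2 | $\Theta(n^{3/2})$ | $n-1$ |
| $1+1/C\le\gamma<1+3/C$ | 3 | $\Theta(n^{4/3})$ | $\widetilde\Theta(n^{1/3})$ |
| $1+3/C\le\gamma<2+2/C$ | 4 | $\Theta(n^{5/4})$ | $\widetilde\Theta(n^{1/4})$ |
| $2+2/C\le\gamma<2+4/C$ | 5 | $\Theta(n^{6/5})$ | $\widetilde\Theta(n^{1/5})$ |

Every pair $(\gamma,C)$ given by (1) with $\alpha>1$ lies in the first row. So no graph family achieves (1) in all metrics more cheaply than $\alpha$-reachable graphs do in the worst case.

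For exact search, $m=2\lfloor\gamma/2\rfloor+1$. At $\gamma=2$, the value at which [3] proves exactness, the number of edges drops from $n^{3/2}$ to $n^{4/3}$ and the out-degree from $n-1$ to $\widetilde O(n^{1/3})$. The search procedure is unchanged.

The third theorem answers the second question.

**Theorem 1.3.** *Let data and queries lie in $\mathbb R^d$ with the $\ell_2$ metric, and let*
$$\Gamma=1+\frac{\sqrt2}{C}+\frac1{C^2}.$$

*(a) Suppose $(1+\gamma)^2>\Gamma$, and let $h\ge2$ be an integer with $(1-1/h)(1+\gamma)^2>\Gamma$. Then every set of $n$ points has a $(\gamma,C)$-searchable graph with $O(n^{2-1/(h+1)})$ edges. The constant depends only on $h$.*

*(b) If $(1+\gamma)^2\le\Gamma$, the only $(\gamma,C)$-searchable graph on the vertices of a regular simplex is the complete graph.*

Exact Euclidean search thus becomes subquadratic precisely when $\gamma>\sqrt{2+\sqrt2}-1\approx0.848$. At $\gamma=0.1$, subquadratic graphs achieve $C=7.4$ under $\ell_2$, while $C=20$ is the best possible in general metrics.

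**Contributions.**

- **The optimal number of edges** for all $\gamma$ and $C$, up to constant factors (Section 4).
- **The optimal out-degree**, up to a logarithmic factor. For exact search, the lower bound also holds from a fixed entry point (Section 5).
- **The exact Euclidean threshold** for subquadratic size (Section 6).

## 2 Related work

**Sparse graphs for search.** The closest earlier results are the analyses of ABS in [3, 4], whose treatment of the stopping rule we reuse in Lemma 3.2(a). Diwan et al. [5] bounded the size of navigable graphs up to lower-order factors. Conway et al. [6] and Waizer and Danieli [7] closed the gap. The lower bounds in [5, 7] count how many source–target pairs one edge can serve, and Section 4.3 uses the same principle.

Avi and Musco [8] obtain sparser graphs by giving up on a fraction of the targets. Har-Peled, Raichel and Robson [9] bound space and query time in low dimension. Daliri et al. [10] study worst-case query time in a model where the designer chooses the start node and the stopping rule. We keep ABS fixed, allow no failures, and assume nothing about dimension.

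**Spanners.** Li et al. [11] use the stretch of an index to decide how far to search. By the triangle inequality, ABS is exact on a $t$-spanner when $\gamma=t$. Classical spanners [12] therefore give $O(n^{4/3})$ edges at $\gamma=5$, whereas Theorem 1.1 needs only $\gamma=2$. Unlike the matching lower bound for spanners, ours does not rely on the Erdős girth conjecture, because it can use Conlon's graphs with few paths [13].

Several tools also come from this literature. Definition 3.3 is a two-center version of weak spanners [14]. Section 4.1 uses the Thorup–Zwick hierarchy [15], stopped early and joined at the top as in the emulator of Dor, Halperin and Zwick [16]. Section 5.2 is related to Baswana–Sen clustering [17]. Replacing a star by a path, as in Section 5, is a standard way to reduce degrees.

**Euclidean arguments.** Section 6 combines Clarkson–Shor sampling [18] with the Kővári–Sós–Turán theorem [19]. As in [2, 4], the geometric step ends with an explicit dual certificate.

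## 3 Preliminaries

Let $V$ be a set of $n$ points in a metric space $(\mathcal X,D)$, and let $G=(V,E)$ be a directed graph. Write
$$\tau=1+\gamma,\qquad c=1/C,\qquad \mathrm{Ball}(u,r)=\{x\in V:D(u,x)\le r\}.$$
In this notation, $i$ and $j$ are the largest integers with
$$1+i(1+c)\le\tau,\qquad c+j(1+c)\le\tau .\tag{3}$$
A query $q\in\mathcal X$ is *generic* if its distances to the points of $V$ are distinct. Its nearest neighbors, in order, are $a_1,a_2,\dots$.

**Adaptive beam search** [3]. Initially only the start node $s$ is discovered. While some discovered node is unexpanded, do the following.

1. Let $x$ be the discovered, unexpanded node closest to $q$.
2. If $k$ discovered nodes $v\ne x$ satisfy $\tau D(v,q)\le D(x,q)$, stop.
3. Otherwise expand $x$, which discovers all its out-neighbors.

The output is the $k$ discovered nodes closest to $q$, in order $b_1,\dots,b_k$.

**Definition 3.1.** $G$ is *$(\gamma,C)$-searchable* if, for all $s\in V$, all $k\le n$ and all generic $q$, ABS returns $k$ points with $D(b_l,q)\le C\cdot D(a_l,q)$ for $l=1,\dots,k$.

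A triple $(q,v,a)\in\mathcal X\times V\times V$ is *critical* if $C\cdot D(a,q)<D(v,q)$. An *escape path* for it is a directed path from $v$ to $a$ on which every node $x\ne v$ has $D(x,q)<\tau D(v,q)$.

**Lemma 3.2.**

*(a) If every critical triple has an escape path, then $G$ is $(\gamma,C)$-searchable.*

*(b) Let $G$ be $(\gamma,C)$-searchable and let $(q,v,a)$ be critical, with $q$ generic. If $a$ is the only point closer to $q$ than $v$, then the triple has an escape path.*

*Proof.* (a) The triples $(a,v,a)$ show that $G$ is strongly connected. So if ABS runs out of unexpanded nodes, it has discovered all of $V$ and is exact.

Otherwise it stops at a node $x$ with $D(b_k,q)<D(x,q)$ and $\tau D(b_k,q)\le D(x,q)$. Hence $b_k$ is expanded, and so is every discovered node at distance less than $\tau D(b_k,q)$ from $q$. Following escape paths from $b_k$, we see that every $a$ with $C\cdot D(a,q)<D(b_k,q)$ is discovered. If $D(b_l,q)>C\cdot D(a_l,q)$, this applies to $a_1,\dots,a_l$. Then $b_l=a_l$, a contradiction.

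(b) Run ABS from $v$ with $k=1$. The only acceptable output is $a$. Since $v$ is discovered at the start, no node $x\neq v$ with $D(x,q)\ge\tau D(v,q)$ is ever expanded. The sequence of discoveries leading from $v$ to $a$ is therefore an escape path. ∎

In general metrics we use a condition that does not mention queries.

**Definition 3.3.** $G$ is *$(i,j)$-local* if, for all distinct $v,a\in V$ and $\rho=D(v,a)$, it has a directed path from $v$ to $a$ inside $\mathrm{Ball}(v,i\rho)\cup\mathrm{Ball}(a,j\rho)$.

**Lemma 3.4.** *With $i,j$ as in (2), every $(i,j)$-local graph is $(\gamma,C)$-searchable.*

*Proof.* Let $(q,v,a)$ be critical and let $r=D(v,q)$. Then $D(a,q)<cr$ and $\rho<(1+c)r$. Consider a node $x\ne v$ on the path of Definition 3.3.

If $x\in\mathrm{Ball}(v,i\rho)$, then $i\ge1$ and $D(x,q)<(1+i(1+c))r$. If $x\in\mathrm{Ball}(a,j\rho)$, then $D(x,q)<(c+j(1+c))r$. By (3), the path is an escape path, and Lemma 3.2(a) applies. ∎

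## 4 The number of edges in general metrics

This section proves Theorem 1.1 and Theorem 1.2(b).

### 4.1 Construction

For $m=1$, take the complete graph. Let $m\ge2$ and $\Delta=n^{1/m}$.

Set $V_0=V$. For $t=0,\dots,j-1$, form $V_{t+1}$ by keeping each point of $V_t$ independently with probability $1/\Delta$. Let $p_t(u)$ be a point of $V_t$ nearest to $u$, if $V_t\neq\emptyset$. With $D(u,\emptyset)=\infty$, define
$$K_t(u)=\{w\in V_t: D(u,w)<D(u,V_{t+1})\}\qquad(t<j).$$
Join each $u$ in both directions to every $p_t(u)$ and to every point of every $K_t(u)$. Also add all edges from $V_i$ to $V_j$. Loops are omitted.

Scanning $V_t$ by distance from $u$ until the first point of $V_{t+1}$ shows that $\mathbb E|K_t(u)|\le\Delta$. The expected number of edges from $V_i$ to $V_j$ is at most $n^2\Delta^{-i-j}=n\Delta$. So some outcome has $O(mn\Delta)$ edges.

We show that every outcome is $(i,j)$-local. Suppose a pair $(v,a)$ at distance $\rho$ has no path as in Definition 3.3. We claim that
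$$D(v,V_t)\le t\rho\quad\text{and}\quad D(a,V_t)\le t\rho\qquad(0\le t\le j).$$
This is clear for $t=0$. Assume it for some $t<j$, and note that $t\le i$. If $p_t(v)\in K_t(a)$, then $v\to p_t(v)\to a$ is a valid path. Hence $p_t(v)\notin K_t(a)$, which gives
$$D(a,V_{t+1})\le D(a,p_t(v))\le(t+1)\rho .$$
The same argument with $p_t(a)$ and $K_t(v)$ bounds $D(v,V_{t+1})$, proving the claim. But now $v\to p_i(v)\to p_j(a)\to a$ is a valid path, a contradiction.

Lemma 3.4 gives the upper bound of Theorem 1.1.

### 4.2 The hard instance

We use the following theorem of Conlon [13].

> For every integer $m\ge2$ there is an integer $\ell_0$ such that, for every $n$, some $n$-vertex graph with $\Omega_m(n^{1+1/m})$ edges has at most $\ell_0$ paths of length $m$ between any two vertices.

**Lemma 4.1.** *For every $m\ge1$ there is an $\ell$ such that, for all large $N$, some $N$-vertex graph $H$ with $\Omega(N^{1+1/m})$ edges has*

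- *(H1) at most $\ell$ paths of length at most $m$ between any two distinct vertices, and*
- *(H2) no cycle of length at most $m$.*

*Proof.* For $m=1$, take the complete graph. For $m\ge 2$, start from Conlon's graph. Repeatedly delete all edges at a vertex whose degree is positive but less than $(\ell_0+2)(m+1)$. This loses $O(N)$ edges.

Suppose that $x,y$ are now joined by $\ell_0+1$ paths of some length $r<m$. The degree bound lets us grow a path of length $m-r$ from $y$ that otherwise avoids all of them. This gives $\ell_0+1$ paths of length $m$ with the same ends, which is impossible. So (H1) holds with $\ell=m\ell_0$.

In particular, each edge lies on at most $\ell$ cycles of length at most $m$. Keep each edge independently with probability $p=1/(2\ell)$, and then delete all edges of the surviving such cycles. Each edge remains with probability at least $p(1-\ell p)=p/2$. Some outcome therefore keeps a constant fraction of the edges. ∎

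Let $(v,a)$ be an ordered pair of adjacent vertices of $H$, and let $d'$ denote distance in $H$ with the edge $va$ removed. Define
$$S=\{x:d'(v,x)\le i\},\qquad T=\{y:d'(a,y)\le j\}.$$
These sets are disjoint by (H2). For $x\in S$ and $y\in T$, there is thus a path of length at most $m$ from $x$ to $y$ that steps from $v$ to $a$. By (H1),
$$\text{each pair }(x,y)\text{ lies in }S\times T\text{ for at most }m\ell\text{ pairs }(v,a).\tag{4}$$

**The metric.** Since $i$ and $j$ are maximal in (3), the inequality
$$L:=\min(\theta+i+1,\ 2-\theta+j)>\tau\theta$$
holds at $\theta=1/(1+c)$. Fix a slightly larger $\theta<1$ for which it still holds. Then also $\theta>C(1-\theta)$.

We describe the instance for any constant $k$, for use in Section 5.4. Take $N=\lfloor n/k\rfloor$ and view the edges of $H$ as unit segments.

- The dataset $V$ has $k$ copies of each vertex of $H$, and $n-kN$ further isolated points.
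- For every ordered adjacent pair $(v,a)$ and every linear order $\pi$ on $V$, there is a query $q(v,a,\pi)$. It lies on the segment $va$, at distance $\theta$ from $v$.

Take shortest-path distances between all these points and truncate them at $L$. This is a pseudometric. Then add a number in $[\eta,2\eta]$ to the distance of every pair of distinct points. Any symmetric choice of these numbers satisfies the triangle inequality, so the sum is a metric. For the query $q(v,a,\pi)$, choose the numbers to increase strictly along $\pi$.

From now on, $S$ and $T$ also denote the corresponding sets of copies. All other data points are *outside*. Before the perturbation, a copy of a vertex $x$ is at distance
$$\min\bigl(\theta+d'(v,x),\ 1-\theta+d'(a,x),\ L\bigr)$$
from $q=q(v,a,\pi)$, and every outside point is at distance exactly $L$. So for small $\eta>0$, each such query is generic and has the following properties.

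- **(M1)** The copies of $a$ are nearest to $q$, followed by the copies of $v$. Every point that is not a copy of $a$ is more than $C$ times as far as each copy of $a$.
- **(M2)** Every outside point is more than $\tau$ times as far as each copy of $v$.
- **(M3)** The outside points are ordered by $\pi$. If $i=j$, they are all farther than every point of $S\cup T$.

### 4.3 Tightness

Take $k=1$, and let $G$ be $(\gamma,C)$-searchable. By (M1) and Lemma 3.2(b), the triple $(q(v,a,\pi),v,a)$ has an escape path. By (M2), this path stays in $S\cup T$, so it contains an edge from $S$ to $T$. Now (4) gives
$$|E|\ge\frac{2|E(H)|}{m\ell}=\Omega(n^{1+1/m}).$$
If $m=1$, then $H$ is complete, $S=\{v\}$ and $T=\{a\}$, so $G$ is complete. This proves Theorem 1.1.

If $m\le2$, then $i=0$. Build the same metric from a star with center $v$ in place of $H$. For each leaf $a$ we have $S=\{v\}$ and $T=\{a\}$, so $G$ contains $(v,a)$. This proves Theorem 1.2(b).

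## 5 Bounded out-degree

The graph of Section 4.1 concentrates edges on a few sampled points. To prove Theorem 1.2(a), we build a different $(i,j)$-local graph. For each pair $(v,a)$, we find either a valid path or many points reachable from $v$ and many that reach $a$. Random edges then join the two sets.

Let $m\ge3$, so that $i\ge1$. Assume that $n$ is large, and let $\Delta$ be the power of two in $[n^{1/m},2n^{1/m})$. The construction has several stages, and no edge is ever removed.

**Links.** During a stage, a point $u$ may *buy a link* to a point $w$. This adds the edge $u\to w$. At the end of the stage, for each $w$, we sort that stage's buyers $u_1,u_2,\dots$ by distance from $w$ and add the path $w\to u_1\to u_2\to\cdots$.

Thus $w$ reaches each buyer $u$ inside $\mathrm{Ball}(w,D(u,w))$. A point that buys $r$ links in a stage gains at most $2r+1$ out-edges from links.

### 5.1 The first stage

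The difficulty is to give a point many nearby in-neighbors without overloading any of them. We trade the number of in-neighbors of one point against the number of points reachable from another.

Each point $u$ has a *level* in $\{1,2,4,\dots,\Delta\}$, initially $1$. For each level $\beta$ it has reached, it has a set $I_\beta(u)$ of $\beta$ points, starting with $I_1(u)=\{u\}$. For each $\beta$, each point $o$ owns a list $\Lambda_\beta(o)$ of capacity $\Delta^2/\beta$, initially empty.

Process the ordered pairs $(o,u)$ of distinct points by nondecreasing distance. Let $\beta$ be the current level of $u$, and apply the first case that holds.

- **Case A.** $\Lambda_\beta(o)$ is full. Do nothing.
- **Case B.** $I_\beta(u)$ meets $I_\beta(u')$ for some $u'\in\Lambda_\beta(o)$. Do nothing.
- **Case C.** Append $u$ to $\Lambda_\beta(o)$. If $\beta=\Delta$, then $o$ buys a link to $u$. If $\beta<\Delta$, then $u$ buys a link to $o$.

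As soon as a point $u$ of level $\beta<\Delta$ has joined $\Delta$ lists of that level, it is promoted to level $2\beta$. We choose $2\beta$ of the $\Delta$ distinct owners of these lists uniformly at random and call this set $I_{2\beta}(u)$. We add a *return edge* from each chosen owner to $u$.

**Out-degree.** Each point buys at most $\Delta$ links for each value of $\beta$.

Fix $o$ and $\beta<\Delta$. At most $\Delta^2/\beta$ members of $\Lambda_\beta(o)$ are promoted from level $\beta$. Each chooses $o$ with probability $2\beta/\Delta$, conditionally on the past. The resulting number of return edges at $o$ is therefore stochastically dominated by a binomial variable of mean $2\Delta$. It exceeds $4\Delta$ with probability at most $e^{-2\Delta/3}$.

By a union bound, we can fix an outcome with maximum out-degree $O(\Delta\log\Delta)$.

**Reachability.** Let $\rho=D(o,u)$, and consider the lists and sets as they were when $(o,u)$ was processed. Two facts hold in the graph at the end of the stage.

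1. Each point of $I_\beta(w)$ is either $w$ itself, or lies in $\mathrm{Ball}(w,\rho)$ and has edges both to and from $w$.
2. Each $u'\in\Lambda_\beta(o)$ is reachable from $o$ inside $\mathrm{Ball}(o,\rho)$, and reaches $o$ inside $\mathrm{Ball}(o,2\rho)$.

In Case C, there is a link between $o$ and $u$. In Case B, we can pass through $u'$ and a common point of $I_\beta(u)$ and $I_\beta(u')$. In both cases,
$$\begin{aligned}&o\text{ reaches }u\text{ inside }\mathrm{Ball}(o,\rho)\cup\mathrm{Ball}(u,\rho),\\ &u\text{ reaches }o\text{ inside }\mathrm{Ball}(o,2\rho)\cup\mathrm{Ball}(u,\rho).\end{aligned}\tag{5}$$

In Case A, the $\Delta^2/\beta$ sets $I_\beta(u')$ with $u'\in\Lambda_\beta(o)$ are pairwise disjoint. Their union consists of $\Delta^2$ points. Each of these reaches $o$, and is reachable from $o$, inside $\mathrm{Ball}(o,2\rho)$.

### 5.2 Growing clusters

A *$(t,\rho)$-cluster* of $o$ is a set of $\Delta^t$ points, each of which reaches $o$ and is reachable from $o$ inside $\mathrm{Ball}(o,t\rho)$. Consider the following property.

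> $(*_t)$ For every ordered pair $(o,u)$ of distinct points, with $\rho=D(o,u)$, either $o$ and $u$ reach each other inside $\mathrm{Ball}(o,t\rho)\cup\mathrm{Ball}(u,(t-1)\rho)$, or $o$ has a $(t,\rho)$-cluster.

Section 5.1 establishes $(*_2)$.

**Lemma 5.1.** *If $(*_t)$ holds for some $t\ge2$, then adding at most $2\Delta+1$ out-edges per point makes $(*_{t+1})$ hold.*

*Proof.* For each $o$, scan the other points $u$ by nondecreasing $\rho=D(o,u)$. Maintain a list of at most $\Delta$ earlier points $u'$ to which $o$ has bought links. Each listed point has a $(t,D(o,u'))$-cluster $W(u')$, and these clusters are pairwise disjoint. Through the links, each point of each $W(u')$ reaches $o$, and is reachable from $o$, inside $\mathrm{Ball}(o,(t+1)\rho)$.

Apply $(*_t)$ to the reversed pair $(u,o)$. Its first alternative implies the first alternative of $(*_{t+1})$ for $(o,u)$. Otherwise $u$ has a $(t,\rho)$-cluster $W(u)$, and there are three cases.

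- If the list has $\Delta$ members, the union of their clusters is a $(t+1,\rho)$-cluster of $o$.
- If $W(u)$ meets some $W(u')$, then $o$ and $u$ reach each other through a common point, inside $\mathrm{Ball}(o,(t+1)\rho)\cup\mathrm{Ball}(u,t\rho)$.
- Otherwise, append $u$ to the list and let $o$ buy a link to $u$. The two points then reach each other inside $\mathrm{Ball}(u,\rho)$.

Each point buys at most $\Delta$ links. ∎

### 5.3 Assembling the bound

Apply Lemma 5.1 until $(*_t)$ holds for all $2\le t\le j$. Then add edges from every point to its $\Delta$ nearest other points.

We claim that each pair $(v,a)$, at distance $\rho$, either has a path as in Definition 3.3 or has sets $\mathrm{Out},\mathrm{In}\subseteq V$ such that

- $v$ reaches each point of $\mathrm{Out}$ inside $\mathrm{Ball}(v,i\rho)$,
- each point of $\mathrm{In}$ reaches $a$ inside $\mathrm{Ball}(a,j\rho)$, and
- $|\mathrm{Out}|\cdot|\mathrm{In}|=\Delta^{m-1}$.

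**The case $m=3$.** Here $i=j=1$. Consider the pair $(o,u)=(v,a)$ in Section 5.1. Cases B and C give a valid path by (5). In Case A, take $\mathrm{Out}=\Lambda_\beta(v)$ and $\mathrm{In}=I_\beta(a)$.

**The case $m\ge4$.** Here $j\ge2$ and $j-1\le i$. So $(*_j)$, applied to $(a,v)$, gives a valid path or a set $\mathrm{In}$ of size $\Delta^j$.

If $i\ge2$, then $(*_i)$, applied to $(v,a)$, gives a valid path or a set $\mathrm{Out}$ of size $\Delta^i$. If $i=1$, the $\Delta$ nearest neighbors of $v$ either include $a$, or all lie in $\mathrm{Ball}(v,\rho)$ and serve as $\mathrm{Out}$. This proves the claim.

Fix these sets for all pairs. Now add each possible directed edge independently with probability $3\ln n/\Delta^{m-1}$. If $\mathrm{Out}$ and $\mathrm{In}$ intersect, a valid path already exists. Otherwise, the probability that no new edge goes from $\mathrm{Out}$ to $\mathrm{In}$ is at most $n^{-3}$.

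Since $n\le\Delta^m$, a Chernoff bound shows that, with probability $1-o(1)$, no point gains more than $6\Delta\ln n$ random out-edges. Some outcome is therefore $(i,j)$-local and has maximum out-degree $O(\Delta\log n)$. Lemma 3.4 gives Theorem 1.2(a).

### 5.4 Tightness from a fixed start node

We prove Theorem 1.2(c). Let $m$ be odd, so that $i=j$, and take the instance of Section 4.2 for the given $k$. Suppose that $G$ has maximum out-degree $R$, and that ABS from the node $s$ is $C$-approximate for this $k$ on all queries $q(v,a,\pi)$.

Call an edge $va$ of $H$ *clean* if $G$ has no edge between $S$ and $T$ in either direction. Since $i=j$, reversing $(v,a)$ exchanges $S$ and $T$. By (4), at most $m\ell nR$ edges of $H$ are not clean.

List the nodes reachable from $s$ in breadth-first order $z_1=s,z_2,\dots$. Let $\pi$ be an order on $V$ that starts with this list. Define
$$F_{-1}=\emptyset,\qquad F_t=\{s\}\cup N_{\rm out}(z_1)\cup\dots\cup N_{\rm out}(z_t)\quad(t\ge0).$$
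For a non-isolated vertex $u$ of $H$, let $U(u)$ be the set of copies of vertices within distance $i$ of $u$ in $H$. Let $\varphi(u)$ be the least $t$ such that every copy of $u$ is reachable from $F_t$ by a path inside $U(u)$.

This number exists. By (M1), the copies of $u$ are the required output for some query, so they are all reachable from $s$. Also, for every edge $va$ of $H$,
$$S\subseteq U(v)\subseteq S\cup T,\qquad T\subseteq U(a)\subseteq S\cup T .$$

**Lemma 5.2.** *If $va$ is clean, then $\varphi(v)=\varphi(a)$.*

*Proof.* Let $t=\varphi(v)$, and run ABS from $s$ on $q(v,a,\pi)$. We first show that no outside node $z_r$ with $r>t$ is expanded.

Suppose such a node is the closest unexpanded one. By (M3), every discovered node of $S\cup T$ has been expanded, and so has every discovered outside node that precedes $z_r$. Each node after the first in the breadth-first order is an out-neighbor of an earlier one. By induction, $z_1,\dots,z_{r-1}$ have all been expanded. Thus $F_t$ is discovered. Since $U(v)\subseteq S\cup T$, all $k$ copies of $v$ are discovered too. By (M2), the search stops without expanding $z_r$.

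By (M1), the search discovers every copy of $a$. Trace the discovery of such a copy backwards until reaching $s$ or a node discovered from outside. By the previous paragraph, this gives a path from $F_t$ to that copy inside $S\cup T$. As $va$ is clean, the path lies in $T\subseteq U(a)$.

Hence $\varphi(a)\le\varphi(v)$. The query $q(a,v,\pi)$ gives the reverse inequality. ∎

Fix a non-isolated vertex $v$, and let $t=\varphi(v)$. The set $Y=F_t\setminus F_{t-1}$ has at most $R$ points.

If $va$ is clean, then $\varphi(a)=t$. By minimality of $\varphi(a)$, some $y\in Y$ starts a path inside $U(a)$ to a copy of $a$. Cleanness forces $y\in T$. So $va$ is the first edge of a path in $H$, of length at most $i+1\le m$, from $v$ to the vertex underlying $y$.

By (H1), at most $\ell R$ clean edges meet $v$. Counting both kinds of edges,
$$|E(H)|\le m\ell nR+\ell nR .$$
Since $|E(H)|=\Omega((n/k)^{1+1/m})$ and $k$ is constant, $R=\Omega(n^{1/m})$. This completes the proof of Theorem 1.2.

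## 6 The Euclidean threshold

Let $\mathcal X=\mathbb R^d$, and recall that $\Gamma=1+\sqrt2c+c^2$.

### 6.1 Exposed pairs

Let $Z\subseteq V$. An ordered pair $(v,a)$ of distinct points of $V$ is *$Z$-exposed* if it has a *witness*: a point $q\in\mathbb R^d$ such that $(q,v,a)$ is critical and
$$D(z,q)\ge\tau D(v,q)\qquad\text{for all }z\in Z\setminus\{v,a\}.$$

**Lemma 6.1.** *Let $h\ge2$ and $(1-1/h)\tau^2>\Gamma$. There are no disjoint sets $Z_1,Z_2\subseteq Z$ of size $h$ such that all pairs in $Z_1\times Z_2$ are $Z$-exposed.*

*Proof.* Suppose there are, and fix a witness for each pair. Choose $v\in Z_1$ and $a\in Z_2$ independently and uniformly, and let $q$ be their witness.

We work in the Hilbert space of random vectors, with inner product $\langle X,Y\rangle=\mathbb E[X\cdot Y]$ and norm $\|\cdot\|$. Put
$$x=v-q,\qquad y=a-q,\qquad \xi=v-\mathbb Ev,\qquad \zeta=a-\mathbb Ea .$$
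Rescale so that $\|x\|=1$. Since each triple is critical, $\|y\|\le c$.

Let $v'$ be uniform in $Z_1$ and independent of $(v,a)$. Given $(v,a)$, we have $v'\ne v$ with probability $1-1/h$. The witness property gives
$$\|x-\xi\|^2+\|\xi\|^2=\mathbb E\,D(v',q)^2\ge(1-1/h)\tau^2>\Gamma .\tag{6}$$
An independent uniform point of $Z_2$ gives, in the same way,
$$\|y-\zeta\|^2+\|\zeta\|^2>\Gamma .\tag{7}$$

The vectors $\xi$ and $\zeta$ are nonzero. They are independent and have mean zero, so they are orthogonal to each other and to constant vectors. Let $x_1,y_1$ be the components of $x,y$ along $\xi/\|\xi\|$, and let $x_2,y_2$ be their components along $\zeta/\|\zeta\|$. Then
$$x_1^2+x_2^2\le1,\qquad y_1^2+y_2^2\le c^2 .\tag{8}$$

From $x-y=\xi-\zeta+(\mathbb Ev-\mathbb Ea)$ we get $\|\xi\|=x_1-y_1$ and $\|\zeta\|=y_2-x_2$. The left sides of (6) and (7) therefore equal $1+2y_1^2-2x_1y_1$ and $\|y\|^2+2x_2^2-2x_2y_2$. Hence
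$$2y_1^2-2x_1y_1>\Gamma-1,\qquad 2x_2^2-2x_2y_2>\Gamma-c^2 .\tag{9}$$
Appendix A shows that (8) and (9) are incompatible. ∎

### 6.2 Assembling the bound

Put each point of $V$ in $Z$ independently with probability $p=n^{-1/(h+1)}$. Join every point of $Z$ to every other point of $V$ in both directions. Also add an edge for each $Z$-exposed pair.

Let $(q,v,a)$ be critical. If $(v,a)$ is $Z$-exposed, its edge is an escape path. If not, some $z\in Z\setminus\{v,a\}$ has $D(z,q)<\tau D(v,q)$, and $v\to z\to a$ is an escape path. By Lemma 3.2(a), the graph is $(\gamma,C)$-searchable.

It remains to count edges. The Kővári–Sós–Turán theorem [19] states that an $N\times N$ zero-one matrix with no all-ones $h\times h$ submatrix has $O_h(N^{2-1/h})$ ones. The matrix of $Z$-exposed pairs within $Z$ has zero diagonal, so by Lemma 6.1 it has no such submatrix.

Whether $(v,a)$ is $Z$-exposed does not depend on whether $v$ or $a$ belongs to $Z$. Writing $M$ for the total number of $Z$-exposed pairs, we obtain
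$$p^2\,\mathbb EM=O\bigl(\mathbb E|Z|^{2-1/h}\bigr)=O\bigl((pn)^{2-1/h}\bigr).$$
The last step uses Jensen's inequality and $\mathbb E|Z|^2\le2(pn)^2$. The expected number of edges is thus at most
$$2pn^2+O\bigl(n^2(pn)^{-1/h}\bigr)=O\bigl(n^{2-1/(h+1)}\bigr).$$
This proves Theorem 1.3(a).

### 6.3 Tightness

Suppose $\tau^2\le\Gamma$. Let $V$ be the standard basis of $\mathbb R^n$, fix distinct $v,a\in V$, and set
$$q_0=\lambda v+\mu a,\qquad\lambda=1-\frac1\Gamma,\qquad\mu=1-\frac{c^2}\Gamma .$$
The identity $(\sqrt2c+c^2)^2+(1+\sqrt2c)^2=\Gamma^2$ gives $\lambda^2+\mu^2=1$. Therefore
$$D(a,q_0)^2=\frac{2c^2}\Gamma,\qquad D(v,q_0)^2=\frac2\Gamma,\qquad D(x,q_0)^2=2\quad(x\in V\setminus\{v,a\}).$$

Both $\lambda$ and $\mu$ are positive, so $\lambda+\mu>1$ and $q_0$ is not in the affine hull of $V$. Let $q$ be its projection onto that hull. Projection subtracts the same positive number from all the squared distances above. Hence
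$$C\cdot D(a,q)\le D(v,q),\qquad D(x,q)>\sqrt\Gamma\,D(v,q)\ge\tau D(v,q)\quad(x\in V\setminus\{v,a\}).$$
The first inequality is strict if $C>1$. If $C=1$, move $q$ slightly towards $a$ to make it strict. A further small perturbation within the hull makes $q$ generic.

By Lemma 3.2(b), a $(\gamma,C)$-searchable graph has an escape path for $(q,v,a)$. The only possible one is the edge $(v,a)$. This proves Theorem 1.3(b).

All the inequalities used are strict, so the conclusion also holds for small perturbations of the simplex that have no tied distances.

## 7 Conclusion

In general metrics, the worst-case size of a graph on which ABS is $C$-approximate falls in steps as $\gamma$ grows, through $n^2,n^{3/2},n^{4/3},\dots$. The guarantees for $\alpha$-reachable graphs lie on the first step. Exact search skips the second step, so navigability costs a polynomial factor more than it needs. Under $\ell_2$, the first step ends on the curve $(1+\gamma)^2=1+\sqrt2/C+1/C^2$.

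**Limitations.** These are worst-case bounds on the graph. They do not bound query time, and we have not evaluated the constructions experimentally.

The lower bounds on edges use $k=1$ and an adversarial start node. Both are needed: on a two-way star, ABS discovers the whole dataset if $k\ge2$ or if it starts at the center. Theorem 1.2(c) needs neither assumption, but it covers only odd $m$. Theorem 1.3(a) is an existence result, as we give no efficient test for exposed pairs.

**Future work.** Three questions remain open: the optimal Euclidean exponent above the threshold, the optimal out-degree from a fixed start node when $m$ is even, and whether the logarithm in Theorem 1.2(a) can be removed.

## Appendix A: Dual certificate for Lemma 6.1

Let $P=\sqrt2+c$ and $Q=1+\sqrt2c$. Then
$$\Gamma-1=cP,\qquad \Gamma-c^2=Q,\qquad Q^2-2cP=1,\qquad P^2-2Q=c^2 .$$
Define
$$\Phi=P\,(2y_1^2-2x_1y_1)+cQ\,(2x_2^2-2x_2y_2).$$
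By (9) and the first two identities, $\Phi>cP^2+cQ^2$.

The last two identities give
$$cP^2(x_1^2+x_2^2)+\frac{Q^2}{c}(y_1^2+y_2^2)-\Phi=\frac{(cPx_1+y_1)^2+(c^2x_2+Qy_2)^2}{c}\ \ge\ 0 .$$
Together with (8), this yields $\Phi\le cP^2+cQ^2$, a contradiction. ∎
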